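# An Adaptive-Radius Frank–Wolfe Method and the Instance-Wise Cost of Global Linear Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolzenburg and Richtárik (2026) showed that linear minimization over the intersection of the feasible set with an adaptively chosen ball gives linear convergence under quadratic growth. Often only the *global* linear minimization oracle is available. We study how many global calls an individual problem requires, when $f$ is convex with known smoothness constant $L$ and $\mathcal X$ is compact and convex with diameter $D$.

Let $N(s)$ be the largest dimension of a simplex in $\mathcal X$ whose centroid is $s$-optimal and whose vertices have variance at least a fixed multiple of $s/L$ in every direction along the simplex. We give a fully corrective Frank–Wolfe method, with a volumetric regularizer and an adaptive radius, that reaches error $\varepsilon$ in
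$$
O\left(\log\Big(2+\frac{LD^2}{\varepsilon}\Big)+\int_\varepsilon^\infty N(s)\,\frac{ds}{s}\right)
$$
calls. Its only parameter is $L$, and it needs no growth condition.

Conversely, on every instance, order $\sup_{s\ge\varepsilon}N(s)$ calls are needed by any method that always returns a feasible point and must also handle convex subsets of $\mathcal X$ and added proximal terms. This holds even for randomized methods designed for that instance. Our method is within one logarithmic factor of this benchmark on every instance, and no single deterministic method has a smaller ratio, up to constants.

Under quadratic growth with condition number $\kappa$, a variant with at most one gradient per iteration pays an additive $O(\kappa\log(2+\kappa LD^2/\varepsilon))$. We count oracle calls and assume that the oracle and the auxiliary convex programs are solved exactly.

## 1 Introduction

The problem studied in this paper is
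$$
\min_{x\in\mathcal X}f(x),\tag{1}
$$
with $f$ smooth and convex and $\mathcal X\subset\mathbb R^d$ compact and convex. Frank–Wolfe (FW) accesses $\mathcal X$ through the global oracle
$$
g\ \mapsto\ z\in\operatorname*{arg\,min}_{v\in\mathcal X}\langle g,v\rangle\tag{2}
$$
(Frank and Wolfe, 1956). It needs $O(LD^2/\varepsilon)$ calls. The probability simplex shows that this order is unavoidable in high dimension, even for strongly convex objectives (Jaggi, 2013; Lan, 2013). Faster rates are known under various structural hypotheses, usually with a separate algorithm and geometric constant for each.

Broximal Gradient Descent (BroxGD) changes the oracle by intersecting $\mathcal X$ with a ball around the iterate (Ferris and Zavriev, 1996; Richtárik et al., 2026). Kolzenburg and Richtárik (2026) found a radius rule that needs only $L$ and uses $O(\kappa\log(1/\varepsilon))$ such local calls under quadratic growth. The geometry of $\mathcal X$ is absent from their bound because the local oracle absorbs it. They leave efficient implementation of that oracle open.

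When only (2) is available, the geometry must reappear in the count. No quantity that depends on $\mathcal X$ alone describes how it does so, since the same set carries both easy and hard projection problems (Example 2.3). This leads to our question:

> Which property of an individual problem governs the number of global oracle calls it needs, and can one method adapt to that property without knowing it?

### 1.1 Contributions

The property is the presence of large, well-conditioned simplices centered at near-optimal points. Such a simplex is the classical obstruction for FW. We prove that whenever these simplices have small dimension, one fixed method is fast.

1. **A bound for every instance.** Theorem 3.1 bounds the number of calls by a logarithmic term plus $\int_\varepsilon^\infty N(s)\,ds/s$, with absolute constants. The fully corrective version needs no growth condition.

2. **An additive price for giving up the local oracle.** Under quadratic growth, a second version uses one global call and at most one gradient per iteration. Its bound is the one above plus a term of order $\kappa\log(2+\kappa LD^2/\varepsilon)$.

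3. **A lower bound for every instance.** We compare with methods that know $(\mathcal X,f)$ but must also handle its restrictions to convex subsets, with or without a proximal term. They need order $\sup_{s\ge\varepsilon}N(s)$ calls. Our method is within a logarithmic factor of the best of them (Theorem 4.1).

4. **Sharpness.** For deterministic methods that always return a feasible point, the integral is attained for every slowly varying profile. The logarithmic factor is the exact worst-case price of not knowing the instance (Proposition 4.2).

5. **Dimension-free linear rates without growth.** On the spectrahedron, a gap $\delta$ between the smallest and the $(r+1)$-st smallest eigenvalue of the optimal gradient gives $O((r^2+L/\delta)\log(2+L/\varepsilon))$ rank-one calls for the fully corrective version. Corollary 4.3 gives this and four other consequences.

### 1.2 Related work and oracle models

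**Table 1.** Oracle calls to reach error $\varepsilon$ for smooth convex $f$. Problem constants inside logarithms are suppressed, and $\mathcal I(\varepsilon)$ is defined in (10).

| Method | Further assumptions | Oracle / work | Calls |
|---|---|---|---|
| Short-step BroxGD (Kolzenburg and Richtárik, 2026) | Quadratic growth | Local | $O(\kappa\log\frac1\varepsilon)$ |
| FW (Jaggi, 2013) | None | Global | $O(LD^2/\varepsilon)$ |
| Away-step FW (Lacoste-Julien and Jaggi, 2015) | Strong convexity; polytope of pyramidal width $w$ | Global | $O(\kappa\frac{D^2}{w^2}\log\frac1\varepsilon)$ |
| Localization (Halbey et al., 2026) | None; also covers Lipschitz $f$ | Global; center computations | $O(d^2\log(2d)\log\frac1\varepsilon)$ |
| **This work, Option I** | None | Global; minimization over stored points | $O(\mathcal I(\varepsilon))$ |
| **This work, Option II** | Quadratic growth | Global; one gradient and reweighting | $O(\mathcal I(\varepsilon)+\kappa\log\frac1\varepsilon)$ |

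**Linear rates on general sets.** Garber and Hazan (2016) build a relaxed local oracle from (2) on polytopes, at a cost that depends on the dimension and the geometry. Halbey et al. (2026) obtain linear convergence on every compact convex set, with polynomial dependence on $d$. They also bound the gradient count and allow nonsmooth objectives. Their bounds do not adapt to the solution.

**Rates that depend on the solution.** On polytopes, rates governed by sparsity or by the optimal face are due to Garber and Meshi (2016) and Garber (2020, 2026a). Without a growth condition, Garber (2025b) obtains a face-dependent count of order $\varepsilon^{-1/2}$, up to a logarithm.

On the spectrahedron, Garber (2025a) proves a dimension-free linear rate in expectation, after a burn-in, under quadratic growth and strict complementarity. Garber (2026b) treats the case without strict complementarity. These methods have much cheaper iterations than ours, and our comparison concerns oracle calls only.

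**Volumetric methods.** Our regularizer is a ridge-regularized form of the potential behind $\ell_1$ Lewis weights. Its comparison property adapts the contraction argument of Cohen and Peng (2015). Gaining a constant per cut and discarding low-leverage constraints come from Vaidya (1996), and regularized volumetric barriers appear in Lee et al. (2015).

The new step is to turn the retained points into a simplex near the solution, using restricted invertibility (Bourgain and Tzafriri, 1987; Spielman and Srivastava, 2012). The alternative between progress and radius halving, and our initialization estimate, are adapted from Kolzenburg and Richtárik (2026).

**Lower bounds.** Our instance-wise bound uses the sparsity argument of Jaggi (2013) and Lan (2013). The treatment of randomization through finitely many subpolytopes also appears in Aggarwal (2026). Proposition 4.2 uses a resisting oracle in the style of Nemirovski and Yudin (1983).

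Methods for strongly convex sets (Garber and Hazan, 2015; Grimmer and Liu, 2026) exploit a property that subsets do not inherit. They can be faster than our benchmark on those sets.

## 2 Algorithm and assumptions

This section defines the complexity measure, the rule for weighting stored oracle answers, and the radius update.

### 2.1 Problem and oracle

Norms are Euclidean. The set $\mathcal X$ is nonempty, compact and convex, with diameter $D$. The function $f$ is differentiable near $\mathcal X$ and convex on $\mathcal X$, and a known $L>0$ satisfies
$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2\qquad(x,y\in\mathcal X).\tag{3}
$$
Let $f_\star$ be the optimal value, $\mathcal X_\star$ the solution set, and $\Delta(x)=f(x)-f_\star$. The oracle (2) may break ties arbitrarily. From here on, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

**Assumption 2.1 (Quadratic growth; used only where stated).** For some $0<\alpha\le L$,
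$$
\Delta(x)\ge\frac\alpha2\operatorname{dist}(x,\mathcal X_\star)^2\qquad(x\in\mathcal X).\tag{4}
$$
In this case we write $\kappa=L/\alpha$.

**Definition 2.2 (Simplex dimension).** Fix $\theta=2^{-33}$. For $s>0$, let $N(s)$ be the largest value of $n-1$ for which there are $u_1,\dots,u_n\in\mathcal X$, with centroid $\bar u$, such that
$$
\Delta(\bar u)\le s,\qquad L\Big\|\sum_i\zeta_iu_i\Big\|^2\ge\theta ns\|\zeta\|^2\quad\text{whenever }\sum_i\zeta_i=0.\tag{5}
$$

Only the centroid must be near-optimal. The vertices may be far from the solution. We have not optimized $\theta$.

By compactness, $N$ is upper semicontinuous and hence measurable. Affine independence of the vertices and the choice $\zeta=(1,-1,0,\dots,0)$ give
$$
0\le N(s)\le\min\Big\{d,\frac{LD^2}{\theta s}\Big\}.\tag{6}
$$

**Example 2.3 (Two projections onto one set).** Let $\mathcal X$ be the probability simplex, $f(x)=\frac12\|x-b\|^2$ and $L=1$. If $b$ is the barycenter and $s\le1$, any $\min\{d,\lfloor1/s\rfloor\}$ vertices satisfy (5). If $b$ is a vertex, $N$ is bounded by an absolute constant, by the proof of Corollary 4.3(e).

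### 2.2 Choosing the weights

A *mixture* $\pi$ is a list of atoms $v_1,\dots,v_m\in\mathcal X$ with weights $\lambda_i\ge0$ summing to one. Its size is $|\pi|=m$ and its mean is $x(\pi)=\sum_i\lambda_iv_i$.

Put $a_i=(v_i,1)\in\mathbb R^{d+1}$, $J=\operatorname{diag}(I_d,0)$ and $\|a\|_Q=\sqrt{a^\top Qa}$. For a nonzero vector $w\ge0$, define
$$
\Phi(w)=\min_{Q\succ0}\Big\{\sum_iw_i\|a_i\|_Q+\frac12\operatorname{tr}(JQ)-\frac12\log\det Q\Big\}.\tag{7}
$$
At the minimizer $Q$, the *score* of atom $i$ is $\sigma_i=w_i\|a_i\|_Q$.

For a radius $t>0$ we take $w=\lambda/t$ and write $\Phi_t(\pi)=\Phi(\lambda/t)$. Informally, $\Phi_t$ measures the log-volume, at resolution $t$, over which the mean can move when each weight changes by a constant factor.

We use one of two upper models of $f$:
$$
\text{Option I: }\ \varphi=f,\qquad\text{Option II: }\ \varphi(x)=f(y)+\langle\nabla f(y),x-y\rangle+L\|x-y\|^2.\tag{8}
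$$
Here $y\in\mathcal X$ is a center maintained by the method. To *reweight* a mixture is to solve the convex program
$$
\min_{\lambda\ge0,\ \sum_i\lambda_i=1}\ \varphi\Big(\sum_i\lambda_iv_i\Big)-Lt^2\,\Phi(\lambda/t)\tag{9}
$$
and delete atoms of weight zero. A solution exists because $\Phi$, as a minimum of affine functions, is upper semicontinuous.

To *merge* two atoms is to replace them by their weighted average, carrying their total weight. This preserves the mean. A mixture is *reduced at $t$* if its weights are positive and at most one score is below $1/32$.

The procedure $\mathrm{Correct}(\pi,\varphi,t)$ reweights $\pi$. If the result is not reduced, it merges two atoms with scores below $1/32$ and repeats. Each repetition lowers the size, so the procedure terminates. It makes no call to (2).

### 2.3 Updating the radius

The radius sets the resolution of the regularizer and does not enter the oracle call. An answer is stored if its gap exceeds $|\pi|Lt^2$. Otherwise the model has been solved well enough at the current radius.

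**Algorithm 1 (Adaptive-radius Frank–Wolfe).** The inputs are $x_{\rm in}\in\mathcal X$ and $L$.

Choose $y\in\arg\min_{v\in\mathcal X}\langle\nabla f(x_{\rm in}),v\rangle$ and set $t=t_0=\|y-x_{\rm in}\|$. If $t_0=0$, return $y$. Otherwise let $\pi$ be the single atom $y$. For $k=0,1,\dots$:

1. Set $\pi\leftarrow\mathrm{Correct}(\pi,\varphi,t)$, $x_k=x(\pi)$ and $m_k=|\pi|$.
2. Set $g_k=\nabla\varphi(x_k)$, choose $z_k\in\arg\min_{v\in\mathcal X}\langle g_k,v\rangle$, and put $G_k=\langle g_k,x_k-z_k\rangle$.
3. If $G_k>m_kLt^2$, append $z_k$ to $\pi$ with weight zero.
4. Otherwise:
   - *Option I.* Halve $t$.
   - *Option II.* Halve $t$ if $\|x_k-y\|\le t$. Whether or not $t$ is halved, set $y\leftarrow x_k$.

Option II uses at most one new gradient of $f$ per iteration and no function values. Option I is fully corrective, and we do not bound its gradient count for general $f$. For quadratic $f$, one gradient per oracle answer suffices, since the gradients at the atoms determine $f$ on their hull up to a constant.

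## 3 Convergence on every instance

Write $\Delta_k=\Delta(x_k)$, and let $K(\varepsilon)$ be the first $k$ with $\Delta_k\le\varepsilon$. Computing $x_k$ takes $k+1$ oracle calls. Define
$$
\Lambda(\varepsilon)=\log\Big(2+\frac{LD^2}{\varepsilon}\Big),\qquad\mathcal I(\varepsilon)=\Lambda(\varepsilon)+\int_\varepsilon^\infty N(s)\,\frac{ds}s.\tag{10}
$$

The analysis has three steps. An iteration that keeps the radius lowers a nonnegative potential by a constant. A halving raises the potential by an amount controlled by the size of a near-optimal reduced mixture. Every large reduced mixture contains a simplex of proportional dimension. The proofs are in Appendix A.

**Theorem 3.1 (Total oracle complexity).** Let $\mathcal X$ be compact and convex, let $f$ be convex and satisfy (3), and let $\varepsilon>0$. With Option I,
$$
K(\varepsilon)\le C\,\mathcal I(\varepsilon).\tag{11}
$$
With Option II, under Assumption 2.1,
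$$
K(\varepsilon)\le C\,\mathcal I(\varepsilon)+C\kappa\log\Big(2+\frac{\kappa LD^2}{\varepsilon}\Big).\tag{12}
$$

By (6), the bound (11) is at most $O(\min\{1+LD^2/\varepsilon,\ d\,\Lambda(\varepsilon)\})$. Section 4.2 shows that it can be far smaller than both terms.

### 3.1 Progress from one atom

**Lemma 3.2 (The regularizer).** Let $w,w'\ge0$ be nonzero weight vectors on the same atoms. Primes refer to $w'$.

(a) The minimizer in (7) exists, is unique, and satisfies
$$
Q^{-1}=J+\sum_i\frac{w_i}{\|a_i\|_Q}a_ia_i^\top.\tag{13}
$$
Moreover, $0\le\sigma_i\le1$ and $1\le\sum_i\sigma_i\le d+1$.

(b) The function $\Phi$ is nondecreasing and concave, and
$$
\Phi(w')\le\Phi(w)+\sum_i(w_i'-w_i)\|a_i\|_Q.\tag{14}
$$
If all entries of $w$ and $w'$ are positive, then
$$
\Phi(w')\ge\Phi(w)+\sum_i\sigma_i\log(w_i'/w_i).\tag{15}
$$

(c) If $\rho\ge1$ and $w_i'\le\rho w_i$ outside an index set $E$, then
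$$
\Big(1-\sum_{i\in E}\sigma_i'\Big)\|a\|_Q\le\rho\|a\|_{Q'}\qquad(a\in\mathbb R^{d+1}).\tag{16}
$$

**Lemma 3.3 (Merging and insertion).**

(a) Merging two atoms with scores below $1/32$ lowers $\Phi_t$ by at most $1/15$.

(b) Let $\pi$ solve (9), with positive weights and mean $x$. If $z\in\mathcal X$ and $\langle\nabla\varphi(x),x-z\rangle>|\pi|Lt^2$, then appending $z$ lowers the optimal value of (9) by at least $Lt^2/10$.

The gain in (b) does not depend on $\|z-x\|$. The stored atoms are reweighted to cancel most of the displacement, and this cancellation takes the place of the ball constraint.

### 3.2 Radius control

**Lemma 3.4 (Error at a halving).** We have $\Delta_0\le Lt_0^2/2$. If iteration $k$ halves the radius $t$, then $\Delta_k\le m_kLt^2$ with Option I. With Option II and Assumption 2.1, $\Delta_k\le(2m_k+9\kappa)Lt^2$.

For a function $F$ on $\mathcal X$, set
$$
P_t(\pi;F)=\frac{F(x(\pi))-f_\star}{Lt^2}-\Phi_t(\pi)+\frac{|\pi|}{15},\qquad P_t^\star=\inf_\pi P_t(\pi;f),\tag{17}
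$$
where the infimum is over all mixtures in $\mathcal X$. Let $V_k=P_t(\pi;\varphi)-P_t^\star$, evaluated after step 1 of iteration $k$. Since $\varphi\ge f$ on $\mathcal X$, we have $V_k\ge0$.

Let $M(t)$ be the largest size of a mixture that is reduced at $t$ or at $t/2$ and satisfies $\Delta(x(\pi))\le4|\pi|Lt^2$. Lemma 3.2(a) gives $1\le M(t)\le32(d+1)+1$.

**Lemma 3.5 (Potential decrease or radius halving).** If iteration $k$ keeps the radius, then $V_{k+1}\le V_k-1/30$. If it halves the radius $t$, then
$$
V_{k+1}\le V_k+\frac{3\Delta_k}{Lt^2}+M(t).\tag{18}
$$
If $j_0\ge0$ is the least integer with $2^{j_0}t_0\ge D$, then $V_0\le1+\sum_{j=1}^{j_0}M(2^jt_0)$.

**Lemma 3.6 (Reduced mixtures contain simplices).** Let $\pi$ be reduced at $t$, with size $m\ge1024$, and let $n=\lfloor m/512\rfloor$. There are $u_1,\dots,u_n\in\mathcal X$ with centroid $x(\pi)$ such that
$$
\Big\|\sum_i\zeta_iu_i\Big\|\ge\frac{nt}{256}\|\zeta\|\qquad\text{whenever }\sum_i\zeta_i=0.
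$$

## 4 The role of the simplex dimension

We now show that $N$ also gives lower bounds, and we estimate it on structured problems. The proofs are in Appendix B.

### 4.1 Instance-wise optimality and its limit

A method designed for one known problem needs no oracle calls, so a meaningful benchmark must include some related problems. A *restriction* of $(\mathcal X,f)$ is a pair $(\mathcal Y,\tilde f)$ in which $\mathcal Y\subseteq\mathcal X$ is nonempty, compact and convex, and $\tilde f$ is either $f$ or $f+\frac L2\|\cdot-b\|^2$ for some $b\in\mathbb R^d$. A subset models an oracle that searches only part of $\mathcal X$.

A competing method may be randomized and may be designed with full knowledge of $\mathcal X$, $f$ and $\varepsilon$. It receives $\tilde f$ explicitly, a point of $\mathcal Y$, and a global oracle for $\mathcal Y$.

Let $T_\star(\varepsilon)$ be the least $T$ for which some such method does the following on every restriction. It makes at most $T$ calls, returns $x\in\mathcal Y$ almost surely, and with probability at least $1/2$ achieves
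$$
\tilde f(x)-f_\star\le2\max\Big\{\varepsilon,\ \min_{\mathcal Y}\tilde f-f_\star\Big\}.\tag{19}
$$
Thus high accuracy is demanded only on restrictions that retain a near-optimal point.

**Theorem 4.1 (Two-sided bound for every instance).** For every compact convex $\mathcal X$, every convex $f$ satisfying (3), and every $\varepsilon>0$,
$$
c\sup_{s\ge\varepsilon}\big(N(s)+1\big)\ \le\ T_\star(\varepsilon)+1\ \le\ C\,\mathcal I(\varepsilon)\ \le\ C'\Lambda(\varepsilon)\big(T_\star(\varepsilon)+1\big),\tag{20}
$$
with absolute constants. The middle bound is achieved by the best iterate of Option I, run with parameter $2L$.

If $f$ is $\mu$-strongly convex with $0<\mu\le L$, the lower bound holds with $c\mu/L$ in place of $c$ even when only restrictions with $\tilde f=f$ are allowed.

For Euclidean projection, therefore, subsets alone give the lower bound. The next result shows that neither the integral nor the factor $\Lambda$ can be removed.

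**Proposition 4.2 (Sharpness).** Let $n_0,\dots,n_q$ be positive integers with $1/4\le n_{j+1}/n_j\le4$. Put $\bar n=\sum_jn_j$, $\varepsilon=4^{-q}/8$, $f(x)=\frac12\|x\|^2$ and $L=1$. There is a polytope $\mathcal X\subset\mathbb R^{2\bar n}$ with the following properties.

(a) We have $N(s)\le Cn_j$ for $4^{-j}/8\le s\le4^{-j}$, and $\mathcal I(\varepsilon)\le C\bar n$.

(b) A deterministic method that returns a feasible point on every polytope needs at least $\bar n$ calls to guarantee error $\varepsilon$ on all orthogonal images of $\mathcal X$.

(c) If every $n_j=1$, then $T_\star(\varepsilon)\le C$ for each of these images, whereas $\bar n\ge c\Lambda(\varepsilon)$.

### 4.2 Structured problems

Fix a minimizer $x_\star$ and let $\psi(v)=\langle\nabla f(x_\star),v-x_\star\rangle$. The spectrahedron is the set of positive semidefinite matrices of unit trace, with the Frobenius norm. Its oracle computes one extreme eigenvector.

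**Corollary 4.3.** Write $\Lambda=\Lambda(\varepsilon)$. Option I satisfies the following bounds, without knowing which case applies.

(a) If $\psi(v)\ge\gamma\operatorname{dist}(v,W)^2$ on $\mathcal X$, for some $\gamma>0$ and an affine subspace $W$ of dimension $p$, then $K(\varepsilon)=O\big((1+p+L/\gamma)\Lambda\big)$.

(b) On the spectrahedron, suppose the $(r+1)$-st smallest eigenvalue of $\nabla f(x_\star)$ exceeds the smallest by $\delta>0$. Then $K(\varepsilon)=O\big((r^2+L/\delta)\Lambda\big)$.

(c) On the spectrahedron, suppose Assumption 2.1 holds and the minimizer is unique and has rank $r$. Then $K(\varepsilon)=O\big(r^2\Lambda+L\sqrt{r/(\alpha\varepsilon)}\big)$.

(d) On a polytope, suppose $\psi\ge\delta>0$ at all vertices outside a face of dimension $p$. Then $K(\varepsilon)=O\big((1+p)\Lambda+LD^2/\delta\big)$.

(e) Suppose all points of $\mathcal X$ are nonnegative and have the same positive coordinate sum. If Assumption 2.1 holds and the minimizer is unique and has $p$ nonzero entries, then $K(\varepsilon)=O(\kappa p\Lambda)$.

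Parts (a), (b) and (d) need no growth condition on $f$. Parts (b) and (c) involve neither the order of the matrices nor the smallest positive eigenvalue of a solution. Part (e) includes spanning-tree polytopes and perfect-matching polytopes of general graphs, with no facial constant.

## 5 Conclusion

The simplex dimension determines the oracle complexity of a smooth convex problem and its restrictions, up to one logarithmic factor. One method achieves the upper bound on all instances, and for deterministic methods that factor is unavoidable. Under quadratic growth, the geometric term and the condition-number term add.

These results concern oracle calls. The constants are large, the auxiliary programs are solved exactly, and we claim no running-time advantage. Two questions remain. Can $\kappa$ in (12) be replaced by $\sqrt\kappa$? Can (11) be achieved with one gradient per call for nonquadratic objectives?

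## References

- V. Aggarwal (2026). Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254.
- K. Ball (1989). Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376.
- J. Bourgain and L. Tzafriri (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57.
- M. B. Cohen and R. Peng (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- M. C. Ferris and S. K. Zavriev (1996). The linear convergence of a successive linear programming algorithm. Technical report, University of Wisconsin–Madison.
- M. Frank and P. Wolfe (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3.
- D. Garber (2020). Revisiting Frank–Wolfe for polytopes: strict complementarity and sparsity. arXiv:2006.00558.
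- D. Garber (2025a). A randomized linearly convergent Frank–Wolfe-type method for smooth convex minimization over the spectrahedron. arXiv:2503.01441.
- D. Garber (2025b). Accelerated Frank–Wolfe algorithms: complementarity conditions and sparsity. arXiv:2511.02821.
- D. Garber (2026a). Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243.
- D. Garber (2026b). Linear convergence of a Frank–Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569.
- D. Garber and E. Hazan (2015). Faster rates for the Frank–Wolfe method over strongly-convex sets. *ICML*.
- D. Garber and E. Hazan (2016). A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM J. Optim.* 26.
- D. Garber and O. Meshi (2016). Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. *NeurIPS*.
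- B. Grimmer and N. Liu (2026). Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.
- J. Halbey, K. Welzel and S. Pokutta (2026). Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.
- M. Jaggi (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.
- J. N. Kolzenburg and P. Richtárik (2026). An adaptive short-step variant of BroxGD with linear convergence under quadratic growth. arXiv:2611.11354.
- S. Lacoste-Julien and M. Jaggi (2015). On the global linear convergence of Frank–Wolfe optimization variants. arXiv:1511.05932.
- G. Lan (2013). The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.
- Y. T. Lee, A. Sidford and S. C. Wong (2015). A faster cutting plane method and its implications for combinatorial and convex optimization. arXiv:1508.04874.
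- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- P. Richtárik, K. Gruntkowska and H. Li (2026). Broximal gradient descent: a projection-free sister of projected gradient descent. arXiv:2605.08850.
- D. A. Spielman and N. Srivastava (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.* 190.
- P. M. Vaidya (1996). A new algorithm for minimizing convex functions over convex sets. *Math. Program.* 73.

## Appendix A. Proofs

### A.1 The regularizer

**Proof of Lemma 3.2.** Translating all atoms replaces $a_i$ by $Sa_i$, where $\det S=1$ and $SJS^\top=J$. The substitution $Q\mapsto S^{-\top}QS^{-1}$ shows that (7) is translation invariant.

To prove existence, we may therefore assume that $w_1>0$ and $v_1=0$. By Hadamard's inequality, the objective in (7) is at least
$$
w_1\sqrt{Q_{d+1,d+1}}+\frac12\sum_{j\le d}Q_{jj}-\frac12\sum_{j\le d+1}\log Q_{jj}.
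$$
On a sublevel set the diagonal of $Q$ is thus bounded. By (7), the determinant is also bounded away from zero there. Hence a minimizer exists, and setting the derivative to zero gives (13).

With the unit vectors $b_i=Q^{1/2}a_i/\|a_i\|_Q$, equation (13) reads
$$
I=Q^{1/2}JQ^{1/2}+\sum_i\sigma_ib_ib_i^\top.\tag{21}
$$
Each term is positive semidefinite, so $\sigma_i\le1$. The first term has rank $d$ and is at most $I$. Taking traces gives $1\le\sum_i\sigma_i\le d+1$.

We next prove (c) for arbitrary minimizers $Q$ and $Q'$. Let $\tau=\sum_{i\in E}\sigma_i'$, and let $\beta$ be the least number with $Q\preceq\beta^2Q'$, equivalently $Q'^{-1}\preceq\beta^2Q^{-1}$. There is nothing to prove if $\tau\ge1$ or $\beta\le1$.

In (13) for $w'$, the terms indexed by $E$ sum to at most $\tau Q'^{-1}$, because $aa^\top\preceq\|a\|_{Q'}^2Q'^{-1}$. Every other term, including $J$, is at most $\rho\beta$ times the corresponding term for $w$. Therefore
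$$
(1-\tau)Q'^{-1}\preceq\rho\beta Q^{-1}.
$$
Minimality of $\beta$ gives $\beta^2\le\rho\beta/(1-\tau)$, which is (16). Taking $w'=w$, $E=\emptyset$ and $\rho=1$, in both orders, proves uniqueness.

For (b), note that $\Phi$ is a minimum of nondecreasing affine functions. Using $Q$ as a candidate for $w'$ gives (14).

Inequality (15) follows from a variant of the determinant inequality of Ball (1989). Let $B=Q^{-1/2}Q'Q^{-1/2}$. Multiply (21) by $\log B$ and take traces. Using $\log B\preceq B-I$ and Jensen's inequality $b_i^\top(\log B)b_i\le\log(b_i^\top Bb_i)$, we obtain
$$
\log\det B\le\operatorname{tr}\big(J(Q'-Q)\big)+2\sum_i\sigma_i\log\frac{\|a_i\|_{Q'}}{\|a_i\|_Q}.
$$
Consequently,
$$
\Phi(w')-\Phi(w)\ge\sum_i\Big(\sigma_i'-\sigma_i-\sigma_i\log\frac{\|a_i\|_{Q'}}{\|a_i\|_Q}\Big).
$$
The bound $\sigma_i'-\sigma_i\ge\sigma_i\log(\sigma_i'/\sigma_i)$ now gives (15). ∎

### A.2 Merging and insertion

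**Proof of Lemma 3.3.** (a) Let $\tau<1/16$ be the sum of the two scores. Obtain $w^-$ from $w$ by setting the two weights to zero. This vector is nonzero, since the scores sum to at least one.

Applying (16) to the pair $(w^-,w)$ with $\rho=1$ gives $\|a\|_{Q^-}\le\|a\|_Q/(1-\tau)$. By (14) at $w^-$,
$$
\Phi(w)\le\Phi(w^-)+\frac{\tau}{1-\tau}\le\Phi(w^-)+\frac1{15}.
$$
Adding the merged atom to $w^-$ cannot decrease $\Phi$.

(b) Put $w=\lambda/t$ and $g=\nabla\varphi(x)$. By (14) and (15), $\Phi$ is differentiable at $w$ with partial derivatives $\|a_i\|_Q$. Optimality in (9) says that $\langle g,v_i\rangle/(Lt^2)-\|a_i\|_Q/t$ is independent of $i$. Averaging with the weights $\lambda_i$ identifies this constant. It follows that the affine function
$$
\ell(v)=\sum_j\sigma_j+\frac{\langle g,v-x\rangle}{Lt^2}
$$
satisfies $\lambda_i\ell(v_i)=\sigma_i$. Since $\sum_j\sigma_j\le|\pi|$, the hypothesis gives $\ell(z)<0$.

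Define
$$
a=(z,1),\qquad\omega=\frac1{4\|a\|_Q},\qquad\xi_i=-\omega\,\frac{a_i^\top Qa}{\|a_i\|_Q}.
$$
Cauchy–Schwarz gives $|\xi_i|\le1/4$. By (13),
$$
\sum_iw_i\xi_ia_i+\omega a=-\omega(Q^{-1}-J)Qa+\omega a=\omega JQa=:(h,0).
$$
Hence the weights $\lambda_i(1+\xi_i)$ on $v_i$ and $t\omega$ on $z$ form a mixture with mean $x+th$. Equation (13) also gives
$$
\sum_i\sigma_i\xi_i^2+\|h\|^2=\omega^2a^\top Q(Q^{-1}-J)Qa+\omega^2a^\top QJQa=\frac1{16}.\tag{22}
$$

Both models satisfy (3) with constant $2L$. Therefore
$$
\frac{\varphi(x+th)-\varphi(x)}{Lt^2}\le\ell(x+th)-\ell(x)+\|h\|^2=\sum_i\sigma_i\xi_i+t\omega\ell(z)+\|h\|^2.
$$

We bound the change of $\Phi$ in two stages. By (15), changing the old weights raises $\Phi$ by at least $\sum_i\sigma_i(\xi_i-\xi_i^2)$. By (14) at the final weights, adding $z$ then raises $\Phi$ by at least the final score $\sigma'$ of $z$.

Apply (16) to the original and final weights, with $\rho=5/4$ and $E$ consisting of $z$. Multiplying by $\omega$ gives $(1-\sigma')/4\le5\sigma'/4$, so $\sigma'\ge1/6$.

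The terms linear in $\xi$ cancel. By (22) and $\ell(z)<0$, the objective of (9), divided by $Lt^2$, changes by at most $1/16-1/6<-1/10$. ∎

### A.3 Radius control

**Proof of Lemma 3.4.** For $u,x\in\mathcal X$ and any minimizer $x_\star$, smoothness and convexity give
$$
\Delta(x)\le\langle\nabla f(u),x-x_\star\rangle+\frac L2\|x-u\|^2.\tag{23}
$$
Correction leaves a single atom unchanged, so $x_0$ is the initial oracle answer. For $u=x_{\rm in}$ and $x=x_0$, the inner product in (23) is nonpositive. This proves the first claim, and shows that the returned point is optimal if $t_0=0$.

With Option I, convexity gives $\Delta_k\le G_k\le m_kLt^2$.

With Option II, let $y$ be the center before it is updated, and let $x_\star$ be the minimizer nearest to $x_k$. We have $\nabla f(y)=g_k-2L(x_k-y)$ and $\|x_k-y\|\le t$. By (23) and (4),
$$
\Delta_k\le\Big(m_k+\frac12\Big)Lt^2+2Lt\sqrt{\frac{2\Delta_k}\alpha}\le\Big(m_k+\frac12+4\kappa\Big)Lt^2+\frac{\Delta_k}2.
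$$
Rearrange and use $\kappa\ge1$. ∎

**Proof of Lemma 3.5.** Let $\pi_0$ be the initial mixture, translated so that its atom is the origin. Then (13) gives $Q=\operatorname{diag}(I_d,t^2)$ for $\pi_0$. Using this $Q$ as a candidate for any other mixture yields
$$
\Phi_t(\pi)\le\Phi_t(\pi_0)+\sqrt{1+D^2/t^2}-1.\tag{24}
$$
In particular, $P_t^\star$ is finite.

Reweighting does not increase $P_t(\pi;\varphi)$. Neither does a merge, by Lemma 3.3(a), because the size falls by one. Hence correction never increases the potential.

Appending an atom costs $1/15$, and the next reweighting gains $1/10$ by Lemma 3.3(b). The net decrease is at least $1/30$.

With Option II, moving the center to $x_k$ lowers the model value at $x_k$ to $f(x_k)$. By (3), this decrease is at least $\frac L2\|x_k-y\|^2$. If the radius is kept, the potential therefore falls by at least $1/2$.

For halvings, we first show that
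$$
P_t^\star\le P_{t/2}^\star+M(t).\tag{25}
$$
Take any mixture. Delete zero weights and merge until it is reduced at $t/2$. This does not increase $P_{t/2}(\cdot;f)$. For the resulting mixture $\pi$, inequality (15) and $\sigma_i\le1$ give
$$
P_t(\pi;f)-P_{t/2}(\pi;f)\le|\pi|\log2-\frac{3\Delta(x(\pi))}{Lt^2}.
$$
If $\Delta(x(\pi))\le4|\pi|Lt^2$, the right side is at most $|\pi|\le M(t)$. Otherwise it is negative. Taking the infimum proves (25).

At a halving iteration, the updated model satisfies $\varphi(x_k)=f(x_k)$. Halving $t$ then raises the first term of $P$ by $3\Delta_k/(Lt^2)$ and does not decrease $\Phi$. Together with (25), this gives (18).

Finally, put $\bar t=2^{j_0}t_0$. By (24), $P_{\bar t}^\star\ge-\Phi_{\bar t}(\pi_0)-\frac12+\frac1{15}$. By Lemma 3.4 and monotonicity of $\Phi$, $P_{t_0}(\pi_0;\varphi)\le\frac12-\Phi_{\bar t}(\pi_0)+\frac1{15}$. Applying (25) at $2t_0,\dots,\bar t$ gives the bound on $V_0$. ∎

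### A.4 Extracting a simplex

We use the restricted invertibility theorem of Spielman and Srivastava (2012), with its parameter equal to $1/2$:

> If a nonzero matrix $B$ has $p$ columns, there is a set $S$ of at least $\lfloor\|B\|_F^2/(4\|B\|^2)\rfloor$ columns such that $\|B\zeta\|^2\ge\frac{\|B\|_F^2}{4p}\|\zeta\|^2$ for every $\zeta$ supported on $S$.

**Proof of Lemma 3.6.** Put $x=x(\pi)$. Consider the indices with $\sigma_i\ge1/32$ and $\lambda_i\le2/m$. Their number $p$ is at least $m/2-1$. By (21), the sum of $b_ib_i^\top$ over these indices is at most $32I$.

Let $\Pi$ be the orthogonal projection onto the complement of $Q^{1/2}(x,1)$. Let $B$ have the columns $\Pi b_i$ for these indices. Then
$$
\|B\|^2\le32,\qquad\|B\|_F^2\ge p-32\ge m/4.
$$
Restricted invertibility gives a set $S$ of $n$ indices such that $\|B\zeta\|\ge\|\zeta\|/4$ for $\zeta$ supported on $S$.

Put $h_i=\lambda_i(v_i-x)$. Then $\Pi Q^{1/2}(h_i,0)=t\sigma_i\Pi b_i$. Equation (21) also gives $\|Q^{1/2}J\|\le1$, so $\|Q^{1/2}(h,0)\|\le\|h\|$ for every $h$. Consequently,
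$$
\Big\|\sum_{i\in S}\zeta_ih_i\Big\|\ge t\Big\|\sum_{i\in S}\zeta_i\sigma_i\Pi b_i\Big\|\ge\frac t{128}\|\zeta\|.
$$

For $i\in S$, define
$$
u_i=\frac12(x+nh_i)+\frac12\Big(x-\sum_{j\in S}h_j\Big).
$$
The first point in parentheses is feasible because $n\lambda_i\le1$. The second equals $\sum_{j\notin S}\lambda_jv_j+(\sum_{j\in S}\lambda_j)x$, which is also feasible. Thus $u_i\in\mathcal X$.

The centroid of these points is $x$. If $\sum_i\zeta_i=0$, then $\sum_i\zeta_iu_i=\frac n2\sum_i\zeta_ih_i$, which gives the stated bound. ∎

### A.5 Total iteration count

**Proof of Theorem 3.1.** Let $N'$ be defined as in (5) with $4\theta=2^{-31}$ in place of $\theta$. Then $N'\le N$. We prove the theorem with $N'$, since this stronger form is used in Appendix B.1.

We may assume $\Delta_0>\varepsilon$. Put $\varepsilon_t=4M(t)Lt^2$ and
$$
\mathcal T=\{t=2^jt_0:\ j\in\mathbb Z,\ j\le j_0,\ \varepsilon_t>\varepsilon\},\qquad\Sigma=\sum_{t\in\mathcal T}M(t).
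$$
The set $\mathcal T$ is finite because $M$ is bounded. Its radii are at most $2D$. Since $Lt_0^2>2\varepsilon$, it contains the radii $2t_0,\dots,2^{j_0}t_0$ appearing in the bound on $V_0$. Each radius at most $t_0$ is halved at most once.

*Option I.* Suppose an iteration $k<K(\varepsilon)$ halves $t$. Lemma 3.4 gives $\varepsilon<\Delta_k\le m_kLt^2$. The current mixture is reduced at $t$, so $m_k\le M(t)$ and $t\in\mathcal T$. The increase in (18) is at most $4M(t)$.

There are at most $\Sigma$ such halvings. Summing Lemma 3.5 and using $V_k\ge0$ gives
$$
K(\varepsilon)\le\Sigma+30(1+4\Sigma).
$$

*Option II.* Again suppose $k<K(\varepsilon)$ halves $t$. If $\Delta_k\le4m_kLt^2$, then $t\in\mathcal T$ and the increase is at most $13M(t)$.

Otherwise Lemma 3.4 forces $2m_k<9\kappa$, and so $\varepsilon<\Delta_k\le18\kappa Lt^2$. The increase is then at most $54\kappa+M(t)$. If $t\notin\mathcal T$, we also have $M(t)\le\varepsilon/(4Lt^2)\le5\kappa$.

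The number $R$ of radii $t=2^{-j}t_0$, $j\ge0$, with $18\kappa Lt^2>\varepsilon$ is $O(\log(2+\kappa LD^2/\varepsilon))$. Hence
$$
K(\varepsilon)\le\Sigma+R+30(1+13\Sigma+59\kappa R).
$$

*Bounding $\Sigma$.* A radius $t\in\mathcal T$ with $M(t)<1024$ satisfies $\varepsilon/(4096L)<t^2\le4D^2$. Together these radii contribute $O(\Lambda(\varepsilon))$.

Let $t$ be any other radius in $\mathcal T$, and put $n=\lfloor M(t)/512\rfloor\ge2$. Then $M(t)\le1024n$ and $M(t)\le1536(n-1)$. Apply Lemma 3.6, at $t$ or $t/2$, to a mixture attaining $M(t)$. The resulting simplex has centroid error at most $\varepsilon_t$.

For $s\in[\varepsilon_t,2\varepsilon_t]$ we have $s\le2^{13}nLt^2$. Thus, whenever $\sum_i\zeta_i=0$,
$$
L\Big\|\sum_i\zeta_iu_i\Big\|^2\ge2^{-18}n^2Lt^2\|\zeta\|^2\ge2^{-31}ns\|\zeta\|^2.
$$
It follows that $M(t)\le1536N'(s)$ throughout this interval.

Now fix $s$. Each such radius whose interval contains $s$ satisfies
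$$
\frac{s}{8Lt^2}\le M(t)\le\frac{s}{4Lt^2}.
$$
As the radius decreases, these values at least double. Their sum is therefore at most $3072N'(s)$. Each interval lies above $\varepsilon$ and has measure $\log2$ under $ds/s$. Integrating gives
$$
\Sigma\le O(\Lambda(\varepsilon))+\frac{3072}{\log2}\int_\varepsilon^\infty N'(s)\,\frac{ds}s.
$$
This proves (11) and (12). ∎

## Appendix B. Lower bounds and structured problems

### B.1 The two-sided bound

**Proof of Theorem 4.1.** *Lower bound.* Fix $s\ge\varepsilon$, and let $u_1,\dots,u_n$ attain $N(s)=n-1$. Take $\tilde f=f+\frac L2\|\cdot-\bar u\|^2$ and the starting point $u_1$.

For each index set $S$ containing $1$, let $\mathcal Y_S=\operatorname{conv}\{u_i:i\in S\}$. Its oracle returns the minimizing vertex of least index. There are finitely many such restrictions. For almost every random seed, a method with budget $T$ therefore returns a feasible point on all of them.

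Fix such a seed and run the method on the full simplex. Let $S$ consist of $1$ and the indices of the answers, so $|S|\le T+1$. The run on $\mathcal Y_S$ is identical. Hence the output $x$ lies in $\mathcal Y_S$.

Let $\zeta_i$ be the $i$-th barycentric coordinate of $x$ minus $1/n$. Then $\sum_i\zeta_i=0$ and $\|\zeta\|^2\ge\frac1{T+1}-\frac1n$. By (5),
$$
L\|x-\bar u\|^2\ge\theta s\Big(\frac n{T+1}-1\Big).\tag{26}
$$
The minimum of $\tilde f$ on the full simplex is at most $f_\star+s$. On a successful run, (19) therefore gives $\frac L2\|x-\bar u\|^2\le2s$. Thus $n\le(1+4/\theta)(T+1)$.

If $f$ is $\mu$-strongly convex, take $\tilde f=f$ instead. On a successful run, $\Delta(x)\le2s$ and $\Delta(\bar u)\le s$, so $\|x-\bar u\|^2\le12s/\mu$. Now (26) gives $n\le(1+12L/(\theta\mu))(T+1)$.

*Upper bound.* Given a restriction, put $\varepsilon'=\max\{\varepsilon,\min_{\mathcal Y}\tilde f-f_\star\}$. Let $\tilde N'$ be the quantity $N'$ of Appendix A.5 for $(\mathcal Y,\tilde f)$ with smoothness constant $2L$.

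For $s\ge\varepsilon'$, a simplex counted by $\tilde N'(s)$ has $\Delta(\bar u)\le\tilde f(\bar u)-f_\star\le2s$. It also satisfies $2L\|\sum_i\zeta_iu_i\|^2\ge4\theta ns\|\zeta\|^2$ whenever $\sum_i\zeta_i=0$. This is (5) at level $2s$, so $\tilde N'(s)\le N(2s)$.

By Appendix A.5, Option I reaches $\tilde f\le\min_{\mathcal Y}\tilde f+\varepsilon'\le f_\star+2\varepsilon'$ within $C\mathcal I(\varepsilon)$ calls.

Finally, (6) shows that $N(s)=0$ for $s>LD^2/\theta$. Hence $\mathcal I(\varepsilon)\le C\Lambda(\varepsilon)\sup_{s\ge\varepsilon}(N(s)+1)$. Combining this with the lower bound gives the last inequality in (20). ∎

### B.2 Sharpness

**Proof of Proposition 4.2.** Take orthonormal vectors $e_{j,i}$, for $0\le j\le q$ and $1\le i\le n_j$. Define
$$
s_j=4^{-j},\qquad\rho_j=\sqrt{n_js_j},\qquad y_0=0,\qquad y_{j+1}=y_j+\frac{\rho_j}{2n_j}\sum_ie_{j,i}.
$$
Let $v_{j,i}=y_j+\rho_je_{j,i}$ and $x_\star=y_{q+1}$. Let $\mathcal X$ be the convex hull of $x_\star$ and all $v_{j,i}$.

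The increments $y_{j+1}-y_j$ are orthogonal and have squared norms $s_j/4$. With $\psi(v)=\langle x_\star,v-x_\star\rangle$, this gives
$$
\psi(v_{j,i})=\frac{s_j}2-\sum_{l=j}^q\frac{s_l}4\ge\frac{s_j}6,\qquad\|v_{j,i}-x_\star\|\le2\rho_j.\tag{27}
$$
Thus $x_\star$ is optimal. Every point of $\mathcal X'=\operatorname{conv}\{v_{j,i}\}$ has error at least $s_q/6>\varepsilon$.

(a) The ratio condition makes $\rho_j$ nonincreasing and $\rho_j/s_j$ nondecreasing. Fix $j$. By (27), the inequality
$$
\|v-x_\star\|\le2\rho_j+12\rho_j\,\psi(v)/s_j
$$
holds at all the defining points. The first term covers stages $l\ge j$ and the second covers stages $l<j$. By convexity, it holds on $\mathcal X$.

Suppose $n\ge2$ points satisfy (5) with $s_j/8\le s\le s_j$. Since $\psi(\bar u)\le s$, their average distance to $x_\star$ is at most $14\rho_j$. Their pairwise distances are at least $\sqrt{2\theta ns}$. Hence $\sqrt{2\theta ns}\le28\rho_j$, which gives $n\le Cn_j$.

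For $s\ge1$, use (6) and $D\le4\sqrt{n_0}$. Summing over the scales gives $\mathcal I(\varepsilon)\le C\bar n$.

(b) Order the pairs $(j,i)$ lexicographically and relabel the vectors as $e^1,\dots,e^{\bar n}$ and $v^1,\dots,v^{\bar n}$. Then $v^k$ depends only on $e^1,\dots,e^k$. Start the method at $v^1$.

On query $g_k$, with $k<\bar n$, choose $e^{k+1}$ orthogonal to $e^1,\dots,e^k$ and $g_1,\dots,g_k$. Return the best of $v^1,\dots,v^{k+1}$. If the method stops early, choose the remaining vectors orthogonal to all its queries. Dimension $2\bar n$ suffices for these choices.

We check that each answer is valid. Let $v^{k+1}$ belong to stage $j$. This point and all later points of that stage have linear value $\langle g_k,y_j\rangle$. All points of later stages, and $x_\star$, have value
$$
\langle g_k,y_{j+1}\rangle=\frac12\langle g_k,y_j\rangle+\frac1{2n_j}\sum_i\langle g_k,v_{j,i}\rangle.
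$$
This is an average of values attained among $v^1,\dots,v^{k+1}$.

The answers are therefore valid for both $\mathcal X$ and $\mathcal X'$. A method that stops after fewer than $\bar n$ calls must return a point of $\mathcal X'$, whose error exceeds $\varepsilon$.

(c) Here $D\le4$, so $\Lambda(\varepsilon)=O(q+1)=O(\bar n)$. By (27) and convexity,
$$
\|v-x_\star\|^2\le24\psi(v)\qquad(v\in\mathcal X).\tag{28}
$$
Consider a restriction with $\tilde f=f+\frac\beta2\|\cdot-b\|^2$, where $\beta\in\{0,1\}$. Let $\hat x$ be its minimizer and $\eta=\tilde f(\hat x)-f_\star$. On $\mathcal X$,
$$
\tilde f(x)-f_\star=\psi(x)+\frac12\|x-x_\star\|^2+\frac\beta2\|x-b\|^2,\tag{29}
$$
and all three terms are nonnegative.

A method that knows $\mathcal X$ first queries the direction $x_\star$. The answer $v$ has $\psi(v)\le\psi(\hat x)\le\eta$. By (28), both $v$ and $\hat x$ are within $\sqrt{24\eta}$ of $x_\star$. Then (29) gives $\tilde f(v)-f_\star=O(\eta)$.

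Now run FW with exact line search from $v$. Its objective values do not increase. By (29), each iterate $x$ has $\|x-x_\star\|=O(\sqrt\eta)$ and $\|\nabla\tilde f(x)-x_\star\|=O(\sqrt\eta)$. Comparing an answer $z$ with $\hat x$ gives
$$
\psi(z)\le\eta+O(\sqrt\eta)\,\|z-\hat x\|.
$$
With (28), this implies $\|z-x_\star\|=O(\sqrt\eta)$.

All FW segments therefore have squared length $O(\eta)$. The errors $E_k=\tilde f(x_k)-\tilde f(\hat x)$ satisfy $E_{k+1}\le(1-\gamma)E_k+O(\eta)\gamma^2$ for every $\gamma\in[0,1]$. Taking $\gamma=2/(k+2)$ gives $E_k=O(\eta/k)$. An absolute number of calls achieves $E_k\le\eta$, and hence (19). ∎

### B.3 Structured problems

**Proof of Corollary 4.3.** Let $u_1,\dots,u_n$ attain $N(s)=n-1$, and let $W$ be an affine subspace of dimension $p$. Let $A$ have the columns $u_i-\operatorname{Proj}_W(u_i)$.

If $\sum_i\zeta_i=0$ and $\sum_i\zeta_iu_i$ is orthogonal to the direction space of $W$, then $A\zeta=\sum_i\zeta_iu_i$. By (5), $A$ has at least $n-1-p$ singular values of size at least $\sqrt{\theta ns/L}$. Its Frobenius norm gives
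$$
N(s)\le p+\frac L{\theta s}\cdot\frac1n\sum_i\operatorname{dist}(u_i,W)^2.\tag{30}
$$
Its nuclear norm is at most the sum of its column norms. Since $n-1-p\ge n/2$ when $N(s)>2p$, we also obtain
$$
N(s)\le2p+\frac{4L}{\theta s}\Big(\frac1n\sum_i\operatorname{dist}(u_i,W)\Big)^2.\tag{31}
$$

We use $\psi\ge0$ on $\mathcal X$ and $\frac1n\sum_i\psi(u_i)=\psi(\bar u)\le\Delta(\bar u)\le s$. By (6), a constant term in a bound on $N$ contributes $O(\Lambda)$ times that term to $\mathcal I(\varepsilon)$.

(a) Inequality (30) gives $N(s)\le p+L/(\theta\gamma)$.

(b) For an orthogonal projector $\Pi$ of rank $r$, let $W=\{\Pi S\Pi:S=S^\top\}$, which has dimension at most $r^2$. For a unit vector $z$,
$$
\operatorname{dist}(zz^\top,W)^2=1-\|\Pi z\|^4\le2\big(1-\|\Pi z\|^2\big).
$$
By convexity, $\operatorname{dist}(v,W)^2\le2\operatorname{tr}((I-\Pi)v)$ on the spectrahedron.

Choose $\Pi$ to project onto eigenvectors for the $r$ smallest eigenvalues of $\nabla f(x_\star)$. By optimality, $\langle\nabla f(x_\star),x_\star\rangle$ is the smallest eigenvalue. Thus $\psi(v)\ge\delta\operatorname{tr}((I-\Pi)v)$, and (a) applies with $\gamma=\delta/2$.

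(c) Now let $\Pi$ project onto the range of $x_\star$. By (4),
$$
\operatorname{tr}((I-\Pi)\bar u)=\operatorname{tr}(\Pi(x_\star-\bar u))\le\sqrt{2rs/\alpha}.
$$
Inequality (30) gives $N(s)\le r^2+CL\sqrt{r/(\alpha s)}$. Integrate against $ds/s$.

(d) Let $W$ be the affine hull of the face. The bound $\operatorname{dist}(v,W)\le D\psi(v)/\delta$ holds at every vertex, and hence on $\mathcal X$. By (31) and (6),
$$
N(s)\le2p+CLD^2\min\{s/\delta^2,\ 1/s\}.
$$
The integral of this minimum against $ds/s$ over $(0,\infty)$ is $2/\delta$.

(e) Let $S$ be the support of $x_\star$ and $W$ the corresponding coordinate subspace. For $v\in\mathcal X$,
$$
\operatorname{dist}(v,W)\le\sum_{j\notin S}v_j=\sum_{j\in S}(x_\star-v)_j.
$$
The average distance of the $u_i$ to $W$ is therefore at most $\sqrt p\,\|\bar u-x_\star\|\le\sqrt{2ps/\alpha}$. By (31), $N(s)=O(\kappa p)$.

In each case, Theorem 3.1 gives the stated count. ∎

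## Appendix C. Frequently used notation

| Symbol | Meaning | Reference |
|---|---|---|
| $L$, $D$, $\kappa$ | Smoothness constant, diameter, condition number | (3), (4) |
| $N(s)$ | Simplex dimension at error level $s$ | (5) |
| $\pi$, $x(\pi)$ | Mixture and its mean | Section 2.2 |
| $\Phi_t$, $\sigma_i$ | Regularizer at radius $t$, and scores | (7) |
| $\varphi$ | Upper model of $f$ | (8) |
| $\Lambda$, $\mathcal I$ | Logarithmic term and total complexity bound | (10) |
| $V_k$, $M(t)$ | Potential, and largest size of a near-optimal reduced mixture | Section 3.2 |
| $T_\star$ | Optimal call count over restrictions of the instance | (19) |
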